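# A Threshold Theorem for Algorithmic Teaching

Claude

*Autonomous unpublished manuscript*

> "… a good teacher would have to identify, name, and sequence these intermediate concepts in the manner of a programmer."
>
> from [Val84]

## Abstract

We determine how well a learner must do in each lesson in order to be teachable. The learner keeps its earlier hypotheses as features. An adviser, who knows a circuit for the target and can evaluate these hypotheses, decides only which correctly labelled examples the learner processes. Suppose that the learner has expected error at most $\eta$ on linearly separable lessons and is otherwise arbitrary. For fixed $\eta<1/3$, every circuit of size $s$ can be taught under every distribution in $O(s\log(s/\varepsilon))$ lessons, so that a majority vote of the last hypotheses has expected error at most $\varepsilon$. For $\eta>1/3$, some polynomial time learner of this kind cannot be taught the exclusive or of two bits. If the guarantee extends to lessons separable with one additional neuron, of any fixed continuous non-affine activation, the threshold becomes $1/2$.

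## 1. Introduction

Shinohara and Miyano [SM89] asked what a learner gains from an adviser who tells it which examples to process. Their main theorem assumes that the learner can already fit every sample in polynomial time, and the adviser protects it from examples that are too long. For general targets, however, finding a small consistent hypothesis is the main obstacle. If pseudorandom functions exist, small circuits cannot be learned from random examples in polynomial time [GGM86].

Valiant [Val84] suggested building hard concepts from easy ones. Rivest and Sloan [RS88] did so with a teacher who labels examples by the values of intermediate gates. The work closest to ours is that of Trimbach and Littman [TL19]. Their teacher keeps the true labels and filters the sample, one gate per round, and their learners include stacked perceptrons. They assume that the concept of each round is learned in the PAC sense, that is, as accurately as the analysis requires. Medvedev et al. [MAC+26] convey any circuit by encoding it in the training distribution, for a network built to decode it. In all these results the learner is designed together with the teacher.

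This paper treats a learner whom the teacher cannot redesign. The learner gets a constant fraction $\eta$ of each lesson wrong, even when the lesson is easy, and it may put its mistakes wherever they do most harm. Can it still be taught everything?

Boosting [Sch90], [Fre95] suggests that any $\eta<1/2$ should suffice. But boosting combines hypotheses by an exact vote. Here every intermediate vote must itself be taught to the same learner, and it comes back with error $\eta$ again. Only one vote, at the very end, is taken exactly, and Remark 3 dispenses with that one.

Our main result, Theorem 2, gives the exact threshold for an adviser who knows a circuit for the target and can evaluate the learner's hypotheses.

| Lessons on which the learner guarantees error $\eta$ | Every circuit can be taught if | Some learner cannot be taught exclusive or if |
|---|---|---|
| separable by a linear function | $\eta<1/3$ | $\eta>1/3$ |
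| separable by a linear function plus one neuron with a fixed continuous non-affine activation | $\eta<1/2$ | $\eta\ge 1/2$ |

Below the threshold, a circuit of size $s$ and of any depth takes $O(s\log(s/\varepsilon))$ lessons. One adviser serves all learners with the given guarantee and sample size, so no code is agreed between the two sides.

The main tool is a filter that makes the learner's mistakes no more harmful than independent faults. For monotone gates and distributions with small atoms, Theorem 1 shows that the filter is essentially optimal. Teaching is then the same problem as computing with unreliable gates, in a variant of von Neumann's model [Neu56].

Section 2 fixes notation and Section 3 defines learners and advisers. Section 4 presents the filter. Section 5 proves the threshold theorem. Section 6 applies it to the teaching manuals of [SM89] and shows a limitation of manuals whose lessons only grow.

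## 2. Preliminary

Let $X=\{-1,1\}^n$, where $1$ stands for true. Put $\operatorname{sgn}(r)=1$ for $r>0$ and $\operatorname{sgn}(r)=-1$ otherwise. A *target* is a function $f:X\to\{-1,1\}$, and an *example* is a pair $\langle x,f(x)\rangle$. A value is *right* at $x$ if it equals $f(x)$. When $x$ is understood we write $y=f(x)$. For a distribution $P$ on $X$, let $\operatorname{err}_P(h)=P(h\ne f)$.

**Definition 1.** A *circuit of size* $s\ge1$ is a sequence of $s$ gates. Each is the AND or the OR of two wires, where a *wire* is a literal $\pm x_i$, a constant, or an earlier gate. The last gate is the output.

By De Morgan's laws, negations can be moved to the inputs at the cost of doubling the size.

We use two inequalities from [Hoe63].

- A sum of $K$ independent bits of mean $\eta$ is at least $\beta K$ with probability at most $e^{-2K(\beta-\eta)^2}$, for $\beta>\eta$.
- A random variable $Y$ confined to an interval of length $l$ satisfies $\mathbf E\,e^{\lambda(Y-\mathbf EY)}\le e^{\lambda^2l^2/8}$ for all real $\lambda$.

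The following is a standard argument from approximation theory (cf. [LLPS93]).

**Lemma 1.** *Let $\psi:\mathbb R\to\mathbb R$ be continuous and not affine, and let $R,\kappa>0$. There are reals $\alpha_1,\dots,\alpha_k$ and affine functions $\ell_1,\dots,\ell_k$ such that*

$$\Big|\,uv-\sum_{i=1}^k\alpha_i\psi(\ell_i(u,v))\Big|\le\kappa\qquad\text{whenever }|u|,|v|\le R.$$

*Proof.* The function $\psi$ is a locally uniform limit of its convolutions with smooth kernels of compact support. Hence one such convolution $\chi$ is not affine, and $\chi''(\theta)\neq0$ for some $\theta$. As $\lambda\to0$,

$$\frac{\chi(\theta+\lambda r)+\chi(\theta-\lambda r)-2\chi(\theta)}{\lambda^2\chi''(\theta)}\longrightarrow r^2$$

uniformly for bounded $r$. Fix a small $\lambda$. On bounded sets $\chi$ is a uniform limit of Riemann sums, which are linear combinations of translates of $\psi$. Finally, $uv=((u+v)^2-(u-v)^2)/4$. □

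## 3. Learner

The learner takes $T$ lessons. In lesson $t$ it produces a hypothesis $h_t:X\to\{-1,1\}$, which it may use as a feature in later lessons. Gallant's pyramid of perceptrons [Gal90] is an early learner of this shape.

**Definition 2.** A *repertoire* $\mathcal B$ is a nonempty set of gates, that is, of functions $\{-1,1\}^k\to\{-1,1\}$ of any arities. A *step* for lesson $t$ is a function $\varphi(x,z_1,\dots,z_{t-1})$ obtained by feeding one gate of $\mathcal B$ with literals, constants and the variables $z_i$. A *plan* is a sequence $(\varphi_1,\dots,\varphi_T)$ with one step for each lesson.

Once $h_1,\dots,h_{t-1}$ exist, we write $\varphi[x]=\varphi(x,h_1(x),\dots,h_{t-1}(x))$.

For a continuous $\psi:\mathbb R\to\mathbb R$, let $\mathcal B_\psi$ consist of the gates

$$w\mapsto\operatorname{sgn}\big(\alpha\,\psi(u(w))+v(w)\big),\qquad \alpha\in\mathbb R,\quad u,v\text{ affine}.$$

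This repertoire contains the set $\mathcal L$ of linear threshold gates. It equals $\mathcal L$ when $\psi$ is affine.

**Definition 3.** An *$\eta$-learner for $\mathcal B$ with sample size $m$* receives $m$ examples in each lesson. It chooses $h_t$ from these examples, its own past and its own coin tosses, subject to one requirement:

> Whatever the past, if the $m$ instances are drawn independently from a distribution $D$, and their labels are $\varphi[x]$ for some step $\varphi$, then the expected value of $D(h_t(x)\ne\varphi[x])$ is at most $\eta$.

The number $m$ may depend on $n$ and $T$. The hypothesis need not be a step, and nothing is required on any other kind of lesson. We say that the learner runs in *polynomial time* if its hypotheses are produced and evaluated in time polynomial in $n+T$.

For instance, fix $\eta>0$. A learner that outputs any consistent linear threshold function of its features is an $\eta$-learner for $\mathcal L$ with $m=O(n+T)$ [BEHW89].

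**Definition 4.** An *adviser* draws $M\ge m$ fresh examples from $P$ in each lesson and hands $m$ of them to the learner. It may evaluate the learner's earlier hypotheses on the examples it has drawn.

The adviser changes no label and sends no other message. In particular, the learner is never told the adviser's plan.

## 4. Selecting Examples

Fix a plan. The learner *slips* at $x$ in lesson $t$ if $\varphi_t[x]$ is right and $h_t(x)$ is not. Let $\omega_t(x)$ be $1$ in this case and $0$ otherwise, and let $\omega(x)=(\omega_1(x),\dots,\omega_T(x))$.

A set $B\subseteq\{0,1\}^T$ is *increasing* if it is closed under changing zeros to ones. Let $\mu_\eta$ be the law of $T$ independent bits of mean $\eta$.

Suppose that each $x$ has an increasing set $B_x$ of slip patterns that we wish to avoid. In lesson $t$ the adviser runs the following procedure.

> **for** each of $M$ fresh examples $\langle x,y\rangle$ **do**
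>
> &emsp; draw independent bits $\xi=(\xi_{t+1},\dots,\xi_T)$ of mean $\eta$;
>
> &emsp; accept the example **if** $\varphi_t[x]=y$, $\;(\omega_{<t}(x),1,\xi)\in B_x$ and $(\omega_{<t}(x),0,\xi)\notin B_x$;
>
> **if** at least $m$ examples were accepted **then** hand over the first $m$ accepted
>
> **else** hand over the first $m$ drawn.
>
> *Filter Algorithm*

Thus an example is shown when the intended step gets it right and a slip on it would decide the outcome. When $B_x$ is a majority condition, the weights are those of Freund's boost-by-majority [Fre95], recently used for curricula in [RHD+26]. The next proof adapts his potential argument.

**Lemma 2.** *For every plan, every $f$ and $P$, and every $\eta$-learner with sample size $m$, the filter achieves*

$$\mathbf E\big[P(x\mid\omega(x)\in B_x)\big]\le\sum_xP(x)\,\mu_\eta(B_x)+\frac{Tm}{M}.$$

*Proof.* Put

$$\Phi_t(x)=\Pr_\xi\big[(\omega_1(x),\dots,\omega_t(x),\xi_{t+1},\dots,\xi_T)\in B_x\big].$$

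Then $\Phi_0(x)=\mu_\eta(B_x)$, and $\Phi_T(x)$ is the indicator of $\omega(x)\in B_x$. It suffices to show that $\Delta=\sum_xP(x)(\Phi_t(x)-\Phi_{t-1}(x))$ has expectation at most $m/M$, given everything before lesson $t$.

Let $p_b(x)$ be the value that $\Phi_t(x)$ takes if $\omega_t(x)=b$. Since $B_x$ is increasing, $p_1\ge p_0$. Since $\Phi_{t-1}=(1-\eta)p_0+\eta p_1$, we have

$$\Phi_t-\Phi_{t-1}=(p_1-p_0)(\omega_t-\eta).$$

The filter accepts $x$ with probability $w(x)=p_1(x)-p_0(x)$ if $\varphi_t[x]$ is right, and with probability $w(x)=0$ otherwise. In the latter case $\omega_t(x)=0$. So in both cases

$$\Phi_t(x)-\Phi_{t-1}(x)\le w(x)\big(\mathbf 1[h_t(x)\ne y]-\eta\big).$$

Let $q=\sum_xP(x)w(x)$. If $q=0$, then $\Delta\le0$. Otherwise put $D(x)=P(x)w(x)/q$, so that

$$\Delta\le q\,(\operatorname{err}_D(h_t)-\eta).$$

The step $\varphi_t$ is right on the support of $D$. Given that at least $m$ examples are accepted, those handed over are independent with law $D$. By Definition 3 the conditional expectation of $\Delta$ is then at most $0$.

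The number of draws needed for $m$ acceptances has mean $m/q$. By Markov's inequality, fewer than $m$ are accepted with probability at most $m/(qM)$. Since always $\Delta\le q$, this event contributes at most $m/M$. □

We now compare teaching with computation by unreliable gates.

**Definition 5.** The *noisy evaluation* of a plan at $x$ under $\xi\in\{0,1\}^T$ is given by

$$z_t=\begin{cases}-f(x)&\text{if }\xi_t=1,\\ \varphi_t(x,z_1,\dots,z_{t-1})&\text{if }\xi_t=0.\end{cases}$$

Fix a nondecreasing function $r:\{-1,1\}^T\to\{-1,1\}$, such as the last coordinate or a majority. The *noisy error* of the plan is the probability that $r(z)\ne f(x)$, for $x\sim P$ and $\xi\sim\mu_\eta$.

**Theorem 1.** *Let $\mathcal B$ consist of nondecreasing gates, and fix $f,P,T,r,\eta$ and $M\geq m$. Let $Z$ be the number of plans and $e^*$ their least noisy error. Write $H=r(h_1,\dots,h_T)$.*

*(1) Some adviser achieves $\mathbf E\operatorname{err}_P(H)\le e^*+Tm/M$ with every $\eta$-learner for $\mathcal B$.*

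*(2) Let $\eta'=\eta+(1+\ln Z)/m$. There is an $\eta'$-learner for $\mathcal B$, depending on $f$ and not necessarily efficient, with which every adviser has*

$$\mathbf E\operatorname{err}_P(H)\ge e^*-\sqrt{\tfrac12\ln Z\cdot\textstyle\sum_xP(x)^2}.$$

*Proof.* (1) Take an optimal plan. Let $B_x$ be the set of $\xi$ under which its noisy evaluation gives $r(z)\ne y$. Adding a fault can only decrease each $yz_t$, because the gates are nondecreasing. Hence $B_x$ is increasing.

Let $z$ be the noisy evaluation under $\omega(x)$. We show by induction that $z_t=y$ implies $h_t(x)=y$. If $z_t=y$, then $\omega_t(x)=0$ and $\varphi_t(x,z_{<t})=y$. By the induction hypothesis and monotonicity, $\varphi_t[x]=y$. There was no slip, so $h_t(x)=y$.

It follows that $H$ is right whenever $\omega(x)\notin B_x$. Now apply Lemma 2.

(2) In lesson $t$ the learner picks a step $\varphi_t$ consistent with its examples, or any step if there is none. It draws a fresh bit $\xi_t(x)$ of mean $\eta$ for every $x$. It sets $h_t(x)=-f(x)$ if $\xi_t(x)=1$, and $h_t(x)=\varphi_t[x]$ otherwise.

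On a lesson as in Definition 3, the chosen step has error above $u$ with probability at most $Ze^{-um}$. Its expected error is therefore at most $(1+\ln Z)/m$. So this is an $\eta'$-learner.

For a fixed plan $\pi$, let $Y_\pi$ be the $P$-measure of those $x$ at which the noisy evaluation under $\xi(x)$ gives $r(z)\neq f(x)$. Then $\mathbf EY_\pi\ge e^*$. Moreover, $Y_\pi$ is a sum of independent terms with ranges $[0,P(x)]$. Put $\sigma=\sum_xP(x)^2$. The inequalities of Jensen and Hoeffding give

$$\mathbf E\max_\pi(\mathbf EY_\pi-Y_\pi)\le\inf_{\lambda>0}\Big(\frac{\ln Z}{\lambda}+\frac{\lambda\sigma}{8}\Big)=\sqrt{\tfrac12\sigma\ln Z}.$$

Whatever the adviser does, the chosen steps form some plan $\pi$, and $\operatorname{err}_P(H)=Y_\pi$. □

**Remark 1.** For two-input AND and OR gates under the uniform distribution, the square root in (2) is $O(2^{-n/2}\sqrt{T\log(n+T)})$. The other two corrections vanish as $m$ and $M/m$ grow.

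## 5. What to teach

A *vote* is a linear threshold function of the inputs and the learner's hypotheses.

**Theorem 2.** *Let $\psi:\mathbb R\to\mathbb R$ be continuous. Put $\eta^*=1/3$ if $\psi$ is affine, and $\eta^*=1/2$ otherwise.*

*(1) Let $0\le\eta<\eta^*$. There is a constant $c=c(\psi,\eta)$ with the following property. For every circuit $C$ of size $s$ and every $0<\varepsilon<1$, there are $K\le T\le c\,s\ln(2s/\varepsilon)$ and, for every $m$, an adviser with $M=\lceil 2Tm/\varepsilon\rceil$ such that*

$$\mathbf E\operatorname{err}_P\big(\operatorname{sgn}(h_{T-K+1}+\dots+h_T)\big)\le\operatorname{err}_P(C)+\varepsilon$$

*for every $f$, every $P$ and every $\eta$-learner for $\mathcal B_\psi$ with sample size $m$. For affine $\psi$ one may take*

$$K=\left\lceil\frac{\ln(2s/\varepsilon)}{2(1/3-\eta)^2}\right\rceil,\qquad T=sK.$$

*(2) Let $\eta>\eta^*$ or $\eta=1/2$, and let $n\geq2$. There is a randomized polynomial time $\eta$-learner for $\mathcal B_\psi$ with the following property. Let $P$ be uniform and $f=x_1x_2\,g(x_3,\dots,x_n)$, where $g$ is any function with values $\pm1$. Whatever examples the learner receives, in any number of lessons, every hypothesis has error $1/2$ and every vote has error at least $1/4$.*

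**Remark 2.** The adviser in (1) needs no knowledge of $P$. It only evaluates hypotheses and steps, tosses coins and counts. For $\mathcal L$ and rational $\eta$ it runs in polynomial time, given access to the hypotheses. The choice $\psi(r)=r^2$ shows that the threshold is also $1/2$ for polynomial threshold gates of any degree $d\ge2$.

**Proof of Theorem 2 (1).** Put $\beta=1/3$ if $\psi$ is affine, and $\beta=(\eta+1/2)/2$ otherwise. Then $\eta<\beta<1/2$. Let $\gamma=1-2\beta$.

The plan consists of $N$ *rounds*, where $N$ is determined below. A round is a block of

$$K=\left\lceil\frac{\ln(2N/\varepsilon)}{2(\beta-\eta)^2}\right\rceil$$

consecutive lessons with the same step, so $T=NK$. The *mean* of a round is the average of its $K$ hypotheses. It takes values in $[-1,1]$. An affine function of literals and earlier means is affine in the learner's features, so it may be used in a step.

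Call $x$ *sound* if the learner slips at $x$ fewer than $\beta K$ times in every round. The remaining slip patterns form an increasing set $B$, and

$$\mu_\eta(B)\le Ne^{-2K(\beta-\eta)^2}\le\varepsilon/2.$$

The adviser runs the filter with $B_x=B$ for all $x$. By Lemma 2, the unsound points have expected measure at most $\varepsilon$. At a sound point we have:

$$\text{if the step of a round is right, then its mean }a\text{ satisfies }ya>\gamma.\tag{$*$}$$

Nothing is known about $a$ when the step is wrong.

Say that a function $a:X\to[-1,1]$ *carries* a wire of $C$ if $ya(x)>\gamma$ at every sound $x$ where the wire is right. Literals and constants carry themselves.

We shall show that, if the two inputs of a gate are carried, then a constant number of rounds produces a mean that carries the gate. Treating the gates in order gives $N=O(s)$. The last mean then carries the output of $C$, and its sign is right at every sound point where $C$ is right. This proves (1).

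We use the following property. If an AND gate is right and $y=1$, both of its inputs are right. If it is right and $y=-1$, at least one input is right. For an OR gate the two labels change roles. The same property underlies the description of circuits by communication games [Raz95].

**Claim 1.** *If $\gamma=1/3$, one round suffices for each gate.*

*Proof.* Let $a,a'$ carry the inputs of an AND gate. Use the step $\operatorname{sgn}(a+a'-2/3)$, and consider a sound point where the gate is right.

- If $y=1$, both $a$ and $a'$ exceed $1/3$, so $a+a'>2/3$.
- If $y=-1$, one of them is below $-1/3$ and the other is at most $1$, so $a+a'<2/3$.

In both cases the step is right, and $(*)$ applies. For an OR gate use $\operatorname{sgn}(a+a'+2/3)$. □

This settles the affine case, with $N=s$.

For $\gamma<1/3$ the same step fails, since an input that is wrong with full strength can outweigh one that is barely right. We shall use the nonlinear neuron to limit the strength of wrong inputs. From now on $\psi$ is not affine, and "affine" means affine in the literals and the earlier means.

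**Claim 2.** *Let $G=\alpha\psi(u)$ with $u$ affine and $|G|\le R$, and let $\kappa>0$. Then $J=\lceil R/(\kappa\gamma)\rceil$ rounds produce an affine function $A$ with $yA\ge yG-\kappa$ at every sound point.*

*Proof.* Let $A_0=0$. Round $j$ uses the step $\operatorname{sgn}(G-A_{j-1})$, which belongs to $\mathcal B_\psi$. If its mean is $a_j$, put $A_j=A_{j-1}+\kappa a_j$.

If $yA_{j-1}<yG$, the step is right, and $yA_j>yA_{j-1}+\kappa\gamma$ by $(*)$. Otherwise $yA_j\ge yG-\kappa$, since $|a_j|\le1$. By induction,

$$yA_j\ge\min(j\kappa\gamma,\;yG-\kappa).$$

Since $J\kappa\gamma\ge R$, we may take $A=A_J$. □

**Claim 3.** *Let $u,v$ be affine with $|u|,|v|\le R$, and let $\theta$ be real. A number of rounds depending only on $\psi,\gamma,R$ produces a mean $b$ such that, at every sound point,*

$$y(uv-\theta)\ge\gamma/4\quad\text{implies}\quad yb>\gamma.$$

*Proof.* By Lemma 1, $uv$ is within $\gamma/16$ of a sum $G_1+\dots+G_k$ of functions as in Claim 2. The number $k$ and the bounds on $|G_i|$ depend only on $\psi,\gamma,R$.

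Apply Claim 2 to each $G_i$ with $\kappa=\gamma/(16k)$, and let $A$ be the sum of the resulting functions. At sound points $yA\ge y\,uv-\gamma/8$. Finish with a round whose step is $\operatorname{sgn}(A-\theta)$. This step is right whenever $y(uv-\theta)\ge\gamma/4$, and $(*)$ applies. □

**Claim 4.** *Let $a$ be a mean, a literal or a constant. A number of rounds depending only on $\psi,\gamma$ produces an affine function $S$ such that, at every sound point:*

*(i) if $y=1$ and $a>\gamma$, then $S\ge3/2$;*

*(ii) if $y=-1$ and $a\le0$, then $S\le-3$;*

*(iii) if $y=-1$, then $S\le4$.*

*Proof.* Let $J=\lceil3/\gamma\rceil$ and $S_0=0$. For $j=1,\dots,J$, apply Claim 3 with

$$u=a,\qquad v=3-S_{j-1},\qquad\theta=\gamma/4,\qquad R=J+3.$$

Call the resulting mean $b_j$, and put $S_j=S_{j-1}+b_j$. We take $S=S_J$.

(i) If $S_{j-1}\le5/2$, then $uv-\theta\ge\gamma/4$, so $b_j>\gamma$. Otherwise $S_j>3/2$. By induction $S_j\ge\min(j\gamma,3/2)$.

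(ii) If $S_{j-1}\le0$, then $uv\le0$, so $y(uv-\theta)\ge\gamma/4$ and $b_j<-\gamma$. By induction $S_j\le-j\gamma$.

(iii) By (ii) we may assume $a>0$. If $S_{j-1}\ge3$, then $uv\le0$, so $b_j<0$. Otherwise $S_j<4$. By induction $S_j\le4$. □

Now let $a,a'$ carry the inputs of an AND gate, and let $S,S'$ be obtained from them by Claim 4. Consider a sound point where the gate is right. If $y=1$, then $S+S'\ge3$ by (i). If $y=-1$, then $S+S'\le1$ by (ii) and (iii). Hence the mean of a round with step $\operatorname{sgn}(S+S'-2)$ carries the gate.

For an OR gate, take $v=3+S_{j-1}$ and $\theta=-\gamma/4$ in Claim 4, and finish with $\operatorname{sgn}(S+S'+2)$. Negating $y$, $a$, $b_j$ and $S_j$ turns this into the previous case. This completes the proof of (1). □

**Proof of Theorem 2 (2).** A *square* is a set of four points that differ only in $x_1,x_2$. Call a function *flat* if on each square it equals one of the six functions $\pm1,\pm x_1,\pm x_2$. Literals are flat.

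On a square, a linear threshold function of flat functions is a linear threshold function of $x_1,x_2$. It is therefore not $\pm x_1x_2$ [MP69]. The target is $\pm x_1x_2$ on each square. So a flat function is wrong at exactly two points of every square, and a vote of flat functions is wrong at one or more.

It remains to give a learner all of whose hypotheses are flat. For $\eta\ge1/2$, the learner outputs a random constant.

Now let $\psi$ be affine and $\eta>1/3$. The learner finds, by linear programming, a step $\varphi$ consistent with its examples. If there is none, it takes a constant. By induction its earlier hypotheses are flat, so on each square $\varphi[\cdot]$ is one of the fourteen functions other than $\pm x_1x_2$. Six of these are flat. Each of the other eight is

$$\operatorname{sgn}(\sigma_0+\sigma_1x_1+\sigma_2x_2)$$

for unique signs $\sigma_0,\sigma_1,\sigma_2$.

The learner draws $i\in\{0,1,2\}$ uniformly. On squares of the first kind it lets $h_t$ equal $\varphi[\cdot]$. On squares of the second kind it lets $h_t$ be the term $\sigma_0$, $\sigma_1x_1$ or $\sigma_2x_2$, according to $i$. Thus $h_t$ is flat.

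At any point, at most one of three terms disagrees with their majority. Hence $h_t(x)\ne\varphi[x]$ with probability at most $1/3$, for every $x$. On a lesson as in Definition 3, a sample of size $O(n+T)$ makes the expected error of $\varphi$ at most $\eta-1/3$ [BEHW89]. So this is an $\eta$-learner.

To evaluate $h_t(x)$, compute $h_1,\dots,h_t$ in turn on the four points of the square of $x$. This takes polynomial time. □

**Remark 3.** The final exact vote does not affect the threshold. In (1), append a lesson whose step is that vote, and add to $B$ the patterns with a slip in this lesson. With $M$ adjusted to $T+1$ lessons, Lemma 2 bounds the expected error of the learner's own last hypothesis by $\operatorname{err}_P(C)+\eta+\varepsilon$. So below the threshold, the learner does almost as well on an arbitrary circuit as it promises to do on a single gate. Above it, the learner of (2) stays at error $1/2$.

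## 6. Teaching with a Manual

We recall the setting of [SM89]. A problem has instances, and a solution of an instance is a sequence of operations. A *manual* supplies instances together with solutions. It *teaches* the problem under $P$ if, after time polynomial in $1/\varepsilon$, the learner's current program fails with probability at most $\varepsilon$. A distribution on the solvable instances is *polynomially decreasing* if, for some polynomial $p$ and all $\varepsilon$, the instances longer than $p(1/\varepsilon)$ have probability at most $\varepsilon$.

Theorem 4 of [SM89] gives a manual for a memorizing learner when the distribution is also sparse and solutions are short. Theorem 2 gives one for imperfect linear learners, with small circuits in place of sparseness.

**Theorem 3.** *Suppose that circuits of size polynomial in $n$ map every solvable instance of length at most $n$ to a solution. Let $L$ be a deterministic polynomial time $\eta$-learner for $\mathcal L$, with $\eta<1/3$. Then one manual teaches the problem, under every polynomially decreasing distribution, to a learner that runs copies of $L$ on a fixed timetable and takes majority votes.*

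*Proof.* Encode the instances of length at most $n$ by $n'=O(n)$ bits. By padding, there is a polynomial $q$ such that the solutions have $q(n)$ bits and each bit is computed by a circuit of size exactly $q(n)$.

Fix an $n$ for which solvable instances exist, and a bit position $j$. Apply Theorem 2 (1) to the circuit for that bit, with the uniform distribution on the encoded solvable instances and $\varepsilon=2^{-n'-1}$. A nonzero error is at least $2^{-n'}$, so some run has error zero.

Chapter $(n,j)$ of the manual lists the instances handed over in that run, each with the complete solution computed by the circuits. A fresh copy of $L$ reads the chapter, taking bit $j$ as the label. Since $L$ is deterministic, it repeats the run.

The chapters are arranged by increasing $n$. Their lengths depend only on $n$, $q$ and $L$, and are polynomial in $n$. After all chapters for $n$, the learner adopts the resulting votes as its program. Thus in time polynomial in $n$ it solves every solvable instance of length at most $n$. Taking $n\geq p(1/\varepsilon)$ gives error at most $\varepsilon$. □

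The filter may show an example in one lesson and withhold it in the next. The usual idea of an order of difficulty is cumulative: each lesson contains the previous one. We close by showing that this restriction is costly when the lessons are fixed in advance for all learners, even if the learners fit every separable lesson perfectly.

Let the lessons be sets $U_1,\dots,U_T\subseteq X$. Call hypotheses $h_1,\dots,h_T$ *faithful* if $h_t$ is right on all of $U_t$ whenever some step over $\mathcal L$ is. A *linear decision list* is a sequence of linear threshold tests on $x$, each with an answer, followed by a default answer. The first test that fires decides.

**Proposition 1.** *For every $f$ and every chain $U_1\subseteq\dots\subseteq U_T$, there are faithful hypotheses each of which is a linear decision list with at most $2T+n+2$ tests.*

*Proof.* Let $U_0=\emptyset$. For $b=\pm1$ put

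$$V_{t,b}=\{x\in U_t\mid f(x)=b\}\cup\{x\in U_t\setminus U_{t-1}\mid f(x)=-b\}.$$

Let $\tau$ be the first $t$ such that, for some $b$, no linear threshold function of $x$ is right on $V_{t,b}$. Put $\tau=T+1$ if there is no such $t$.

For $t<\tau$, let $\ell_{t,b}$ be a linear threshold function that is right on $V_{t,b}$. Let $d_0=1$. The list $d_t$ answers $1$ if $\ell_{t,-1}(x)=1$, otherwise answers $-1$ if $\ell_{t,1}(x)=-1$, and otherwise follows $d_{t-1}$. Neither new test gives a wrong answer on $U_t$, and one of them fires at each point of $U_t\setminus U_{t-1}$. By induction $d_t$ is right on $U_t$. If $\tau=T+1$, take $h_t=d_t$.

Otherwise fix $b$ as in the definition of $\tau$. By Kirchberger's theorem [Kir03], a finite labelled set in $\mathbb R^n$ is linearly separable if all its subsets of at most $n+2$ points are. So some $W\subseteq V_{\tau,b}$ with $|W|\le n+2$ is not separable.

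Let $h_t$ equal $b$ on $W$ and $d_{\min(t,\tau-1)}$ elsewhere. Each point of $W$ costs one more test. For $t<\tau$, all points of $W\cap U_t$ have label $b$, so $h_t$ is right on $U_t$. For $t\ge\tau$, all earlier hypotheses are constant on $W$. Hence no step is right on all of $W\subseteq U_t$, and nothing is required of $h_t$. □

Inner product modulo 2 needs linear decision lists of length $2^{\Omega(n)}$ [TV97]. A chain that forces all faithful hypotheses to end with this function therefore has $2^{\Omega(n)}$ lessons. Without the chain condition, $O(n)$ lessons suffice. Take a circuit of linear size and let $U_t$ be the set where gate $t$ is right, as in the selection of [TL19]. By induction, the same gate applied to the earlier hypotheses is right on $U_t$, and hence so is $h_t$.

## 7. Conclusion

An adviser who can evaluate a learner's hypotheses can teach it any circuit by selecting examples, provided that its expected accuracy on linearly separable lessons exceeds two thirds by a constant. No smaller constant suffices. One nonlinear neuron lowers the requirement to one half.

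Two questions remain open. Theorem 2 does not decide the case $\eta=1/3$ for linear learners with finite samples. We also do not know the threshold for two-input AND and OR gates, which Theorem 1 relates to a question about noisy circuits.
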